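\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Near Time-Optimal Phase Desynchronization in All-to-All Networks of Strongly Pulse-coupled Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase desynchronization spreads $N$ oscillators evenly over the unit circle and thereby produces a round-robin schedule without a coordinator. We ask how quickly a phase response function can achieve it. We answer this to within five pulses for all-to-all networks of known size $N\ge5$, with instantaneous pulses and coupling strength $(\sqrt5-1)/2<l<1$. For identical frequencies and any distinct initial phases, an explicit continuous function reduces the total spacing error to at most $2\pi/N$ within $2N$ pulses, that is, two rounds. Every later pulse multiplies the error by $1-l$. In the worst case, no continuous order-preserving function with slope at least $-l$ that leaves the desynchronized state at rest can save more than five pulses. At fixed $l$, designs that only repel oscillators within $2\pi/N$ of the firing point need order $N^2$ pulses. The new function also tolerates a frequency mismatch that does not shrink with $N$. At $l=0.85$, a round-robin order is reached even if the frequencies vary arbitrarily within a ratio of $4/3$, provided that no two pulses coincide. For identical frequencies, a random reset handles equal initial phases at the cost of one more round.
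\end{abstract}

\section{Introduction}

Pulse-coupled oscillators (PCOs) began as models of cardiac pacemaker cells and fireflies \cite{peskin,ms}. A PCO stores only its phase, sends a pulse once per cycle, and shifts its phase when it hears a pulse. This economy has made PCOs attractive for timing in wireless networks.

The same mechanism can push oscillators apart. When their phases are evenly spread, the oscillators fire in turn and share a channel without collisions \cite{desync}. The time needed to reach this state determines how long a network waits for its schedule after start-up or after a fault.

One line of work studies \emph{weak} desynchronization, in which the firing instants are evenly spaced but the phases keep jumping \cite{patel,pagliari,phillips}. \emph{Phase} desynchronization requires even spacing with no jumps. DESYNC \cite{desync} obtains it by remembering the adjacent firings and moving toward their midpoint. The convergence bounds for DESYNC and for its accelerated version \cite{fast} grow polynomially with the network size $N$. Quantized versions are studied in \cite{dither}. The algorithms in \cite{motskin,beeps} are fast on general graphs, and one of them needs only a constant number of periods. They store what has been heard, and they guarantee only a constant fraction of the fair share of the cycle.

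Gao and Wang \cite{gw} showed that a phase response function alone suffices for phase desynchronization of an all-to-all network. Their function advances an oscillator that is less than $2\pi/N$ ahead of the firing one. Related designs delay an oscillator that is less than $2\pi/N$ behind \cite{fw}, or combine the two actions \cite{gw2}. All of them act only near the firing point, and the convergence proof in \cite{gw} gives no rate. To our knowledge, the best speed attainable by a phase response function has not been determined.

We determine it for all-to-all networks with known $N\ge 5$, instantaneous pulses, and coupling strength $(\sqrt5-1)/2<l<1$. For identical frequencies and distinct initial phases, the worst-case number of pulses needed to reach a total spacing error $\eta<2\pi/N$ is
\[
2N+\frac{\log\big(2\pi/(N\eta)\big)}{\log\big(1/(1-l)\big)}+O(1),
\]
where the last term lies between $-5$ and $1$. The upper bound is attained by an explicit function with $N-1$ teeth. The lower bound covers every continuous order-preserving function of the same strength that leaves the desynchronized state at rest. By comparison, the function in \cite{gw} needs order $N^2$ pulses at fixed $l$. When pulses do not coincide, our function also withstands a frequency mismatch independent of $N$. We show that keeping the phases within half a slot of their targets under such a mismatch requires order $N$ teeth.

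Several ingredients have precedents. The first tooth acts as in \cite{gw}, and the last as in \cite{fw,gw2}. High harmonics are used to stabilize evenly spread states of continuously coupled oscillators in \cite{spl}. Taking turns by following the activity on a shared channel is classical \cite{ks}, and so is passing a surplus along until it finds an empty place \cite{kw}. Here the phase alone does the counting and the queueing, and it does so from an arbitrary initial state.

\section{PCO based phase desynchronization}

We first fix the model and the class of phase response functions, and then present the design.

\subsection{PCO model}

There are $N\ge3$ oscillators, each of which hears all the others without delay. They follow three rules.
\begin{enumerate}
\item The phase $\phi_i\in[0,2\pi)$ grows at the rate $\omega_i$. Unless stated otherwise, $\omega_i=\omega$ for all $i$.
\item On reaching $2\pi$, an oscillator emits a pulse and restarts from $0$.
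\item On hearing a pulse at phase $\phi$, an oscillator jumps to $\phi+F(\phi)$, where $F$ is the phase response function.
\end{enumerate}
Pulses are numbered $1,2,\ldots$ in order of emission. A \emph{round} is $N$ consecutive pulses, and a \emph{slot} is the length $h=2\pi/N$.

\begin{definition}
Let $\Delta_1,\ldots,\Delta_N$ be the arcs between neighboring phases. As in \cite{gw}, the spacing error is
\[
P=\sum_{k=1}^N|\Delta_k-h|.
\]
Phase desynchronization is the state $P=0$. We write $P_n$ for the value of $P$ just after pulse $n$.
\end{definition}

For identical frequencies, $P$ is constant between pulses.

\begin{definition}
A function $F$ is \emph{admissible with strength} $l\in(0,1)$ if it is continuous on $(0,2\pi)$ and satisfies, on this interval,
\begin{itemize}
\item[(A1)] $F(kh)=0$ for $k=1,\ldots,N-1$;
\item[(A2)] $F(\phi')-F(\phi)\ge-l(\phi'-\phi)$ whenever $\phi'>\phi$;
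\item[(A3)] $0<\phi+F(\phi)<2\pi$.
\end{itemize}
\end{definition}

Condition (A1) says that the desynchronized state is maintained without jumps. By (A2) and (A3), the update is strictly increasing and triggers no firing. For identical frequencies, distinct phases therefore stay distinct and keep their cyclic order. The function of \cite{gw}, equal to $l(h-\phi)$ for $\phi<h$ and to $0$ elsewhere, is admissible with strength $l$.

We measure phase in slots and time in units of $h/\omega$. The \emph{position} of an oscillator is $x=\phi/h$, and it fires at $x=N$. Put
\[
f(x)=F(hx)/h,\qquad g(x)=x+f(x),\qquad q=1-l .
\]
For admissible $F$, the map $g$ is increasing and fixes $1,\ldots,N-1$, so no jump crosses these points. Also, (A1) and (A2) give
\begin{equation}\label{eq:size}
f\ge-l\ \text{ on }[1,N),\qquad f\le l\ \text{ on }(0,N-1].
\end{equation}

\subsection{Design of the phase response function}

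Let $\rho\ge1$ be the frequency ratio to be tolerated. Choose $a$ and $b$ such that
\begin{equation}\label{eq:par}
a\ge\frac1l-\frac1\rho,\qquad b\ge\frac{\rho(1+qa)-1}{l},\qquad a+b<1 .
\end{equation}
For $\rho=1$, the smallest choices are $a=q/l$ and $b=q^2/l^2$, whose sum is $q/l^2$. Thus (\ref{eq:par}) can be met exactly when $l>(\sqrt5-1)/2$. For each such $l$, it can also be met with some $\rho>1$. A choice that works for $\rho$ works for every smaller ratio. For example,
\[
l=0.85,\quad \rho=4/3,\quad a=0.43,\quad b=0.5
\]
satisfies (\ref{eq:par}). None of these numbers depends on $N$.

Define the disjoint intervals
\begin{align*}
J_1&=[0,\,1+b],\qquad J_{N-1}=[N-1-a,\,N],\\
J_k&=[k-a,\,k+b]\quad(2\le k\le N-2).
\end{align*}
Our phase response function has one \emph{tooth} on each of them:
\begin{equation}\label{eq:prf}
f(x)=l(k-x)\qquad\text{for }x\in J_k .
\end{equation}
Between consecutive teeth, $f$ rises linearly from $-lb$ to $la$. This function is admissible with strength $l$. Its jumps are at most $l$ slots, and its slopes are bounded independently of $N$. The map $g$ is strictly increasing, and
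\begin{equation}\label{eq:g}
g(k+d)=k+qd\ \text{ for }k+d\in J_k,\qquad l\le g\le N-l .
\end{equation}

\begin{theorem}\label{th:main}
Let $F$ be given by (\ref{eq:par}) and (\ref{eq:prf}). For identical frequencies and any distinct initial phases,
\[
P_n\le h\,q^{\,n-2N}\qquad\text{for all }n\ge2N .
\]
The first $2N$ pulses are emitted within three periods $2\pi/\omega$.
\end{theorem}

\begin{theorem}\label{th:lower}
Let $N\ge5$, and let $F$ be any admissible function with strength $l\in(0,1)$. For identical frequencies, there are distinct initial phases such that
\[
P_n\ge h\,q^{\,n-2N+5}\qquad\text{for all }n\ge2N-5 .
\]
\end{theorem}

Let $T(F,\eta)$ be the least $n$ such that, for identical frequencies and all distinct initial phases, $P\le\eta$ from pulse $n$ on. The two theorems immediately give the following.

\begin{corollary}
Let $N\ge5$, $(\sqrt5-1)/2<l<1$ and $0<\eta<h$. Put $L=\lceil\log(h/\eta)/\log(1/q)\rceil$. Every admissible $F$ with strength $l$ has $T(F,\eta)\ge2N+L-5$. The function (\ref{eq:prf}) has $T(F,\eta)\le2N+L$.
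\end{corollary}

The same function works when the frequencies differ.

\begin{theorem}\label{th:drift}
Let $F$ be given by (\ref{eq:par}) and (\ref{eq:prf}). Let the frequencies be arbitrary measurable functions with $\omega\le\omega_i(t)\le\rho\omega$, and suppose that no two oscillators fire at the same instant. Then the oscillators fire in a fixed cyclic order from pulse $N$ on. Between pulses $n$ and $n+1$, for $n\ge2N-1$, the phase difference of any two oscillators that are consecutive in this order differs from $h$ by at most
\[
h\Big(q^{\,n-2N+2}+\frac{(\rho-1)(1+qa)}{l}\Big).
\]
\end{theorem}

The intuition is as follows. The last tooth holds back every oscillator that is about to fire, so pulses cannot come too quickly. The other teeth turn the phase into a counter: an oscillator that has heard $k$ pulses cannot be far below position $k$. After one round, some oscillator is therefore always nearly ready to fire, so pulses cannot come too slowly either. In the second round the pulses are regular enough for every counter to be exact.

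\section{Convergence properties of the proposed algorithm}

Theorems \ref{th:main} and \ref{th:drift} both rest on the next result about the firing order. Its hypotheses include the setting of Theorem \ref{th:main}, where distinct phases never fire together.

\begin{theorem}\label{th:order}
Assume the hypotheses of Theorem \ref{th:drift}, and let $n\ge N$. Pulse $n+1$ follows pulse $n$ within time $1+qa$. For $1\le k\le N-1$, the emitter of pulse $n$ does not emit pulse $n+k$, and it hears that pulse at a position in $[k-a,k+b]$. In particular, pulses $n$ and $n+N$ have the same emitter.
\end{theorem}

{\it Proof}: In our units all speeds lie in $[1,\rho]$. We proceed in four steps.

\emph{Step 1: pulses are not too close.} By (\ref{eq:g}), all positions are at most $N-l$ just after a pulse. The next emitter must cover a distance of at least $l$, which takes time at least $l/\rho$. Hence every oscillator advances by at least $l/\rho$ between consecutive pulses.

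\emph{Step 2: no oscillator falls behind.} Let $m\ge1$ and $1\le k\le N-1$. Suppose that an oscillator hears pulses $m+1,\ldots,m+k$ without firing. We claim that it hears the last of them at a position of at least $k-a$, and is left at a position of at least $k-qa$.

Just after pulse $m+k-1$, its position is at least $k-1-qa$. This is trivial for $k=1$ and is the induction hypothesis otherwise. By Step 1, it hears pulse $m+k$ at a position of at least
\[
k-1-qa+l/\rho\ \ge\ k-a ,
\]
where we used $la\ge1-l/\rho$ from (\ref{eq:par}). Since $g$ is increasing, it is left at a position of at least $g(k-a)=k-qa$.

\emph{Step 3: pulses are not too far apart.} Let $n\ge N$. Some oscillator emits none of the $N-1$ pulses $n-N+2,\ldots,n$. By Step 2 with $m=n-N+1$, its position just after pulse $n$ is at least $N-1-qa$. Pulse $n+1$ therefore comes within time $1+qa$. In that time no oscillator advances by more than $\rho(1+qa)$.

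\emph{Step 4: no oscillator runs ahead.} Consider the emitter of pulse $n\ge N$, and let $1\le k\le N-1$. Suppose that its position just after pulse $n+k-1$ is at most $k-1+qb$, which is true for $k=1$. By Step 3 and (\ref{eq:par}), its position when pulse $n+k$ is emitted is at most
\[
k-1+qb+\rho(1+qa)\ \le\ k+b\ <\ N .
\]
So it does not emit that pulse, and it is left at a position of at most $g(k+b)=k+qb$. This completes the induction. Step 2 supplies the lower bound $k-a$.

Any $N$ consecutive pulses with indices at least $N$ thus have different emitters. The last assertion follows. \hfill$\blacksquare$

To follow the error, sort the positions just after pulse $n$ as $0=x_0<x_1<\cdots<x_{N-1}$. Define the \emph{offsets} and their \emph{spread} by
\[
y_k=x_k-k,\qquad S_n=\max_k y_k-\min_k y_k .
\]
With indices taken modulo $N$, the arcs have lengths $1+y_{k+1}-y_k$ in slots. For any phase response function, therefore,
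\begin{equation}\label{eq:P}
P_n=h\sum_{k=0}^{N-1}|y_{k+1}-y_k|\ \ge\ 2hS_n .
\end{equation}

Now let $n\ge2N-1$. By Theorem \ref{th:order} and (\ref{eq:g}), the emitter of pulse $n-k$ is in $[k-qa,k+qb]$ just after pulse $n$, for $0\le k\le N-1$. These intervals are disjoint, so this oscillator is the one at $x_k$. Let $v_k$ be the distance that it covers before pulse $n+1$. The new offsets are
\begin{equation}\label{eq:lin}
y'_{k+1}=q\,(y_k+v_k-1),\qquad k=0,\ldots,N-1 .
\end{equation}
For $k\le N-2$, this is (\ref{eq:g}) on $J_{k+1}$. For $k=N-1$, both sides vanish, because that oscillator fires.

{\it Proof of Theorem \ref{th:main}}: All $v_k$ are equal, so (\ref{eq:P}) and (\ref{eq:lin}) give $P_{n+1}=qP_n$ for $n\ge2N-1$. It remains to bound $P_{2N-1}$.

Fix $0\le k\le N-2$, and consider the emitters of pulses $m$ and $m+1$, where $m=2N-2-k\ge N$. Just after pulse $m+1$, their distance differs from $1$ by at most $q\max(a,b)\le q$. By Theorem \ref{th:order}, they hear each of the next $k$ pulses on consecutive teeth. Each such pulse multiplies this deviation by $q$. Just after pulse $2N-1$ we therefore have
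\[
|y_{k+1}-y_k|\le q^{k+1},\qquad 0\le k\le N-2 .
\]
These terms sum to at most $q/l$. The remaining term $|y_0-y_{N-1}|$ is at most their sum. Since $q<1/2<l$, we obtain
\[
P_{2N-1}\le2hq/l\le h/q ,
\]
which proves the bound on $P_n$.

Next we bound the elapsed time. Suppose that fewer than $N$ pulses have been emitted by time $(1+l)N$. Then some oscillator has not fired. It has been delayed by at most $l(N-1)$ in total, so its position exceeds $N$, which is impossible. By Theorem \ref{th:order}, pulse $2N$ thus comes by time $(1+l)N+(1+qa)N<3N$. One period is $N$ time units. \hfill$\blacksquare$

{\it Proof of Theorem \ref{th:drift}}: The firing order is given by Theorem \ref{th:order}. Put $c=(\rho-1)(1+qa)$. Between pulses $n$ and $n+1$, for $n\ge N$, the distances covered by any two oscillators never differ by more than $c$. Hence (\ref{eq:lin}) gives $S_{n+1}\le q(S_n+c)$ for $n\ge 2N-1$. Since $S_{2N-1}\le q(a+b)\le q$,
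\[
S_n\le q^{\,n-2N+2}+qc/l .
\]
Until pulse $n+1$, the distance between consecutive oscillators differs from $1$ by at most $S_n+c$. This is at most $q^{\,n-2N+2}+c/l$. \hfill$\blacksquare$

\section{Limits on other phase response functions}

We now show that the speed in Theorem \ref{th:main} cannot be improved, and explain why the teeth are spread over the whole cycle.

\subsection{Two rounds are necessary}

A misplaced oscillator can stay unheard for almost a round. An empty slot can then stay unnoticed for almost another round.

{\it Proof of Theorem \ref{th:lower}}: We compare two executions, A and B. In both, $N-2$ oscillators start at the positions $0$, $1$, $3$, and the integers from $5$ to $N-1$. One more starts at $4$ in A and at $2$ in B. The last oscillator, called $z$, starts in $(0,1)$ at a point to be chosen separately for each execution.

\emph{The first round.} Until $z$ fires, all pulses come at integer times. By (A1), they do not move the oscillators that started at integers. At an integer time $t\le N-1$, the oscillator $z$ lies in $(t,t+1)$.

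For $1\le t\le N-2$, the continuous increasing map $g$ is a bijection of $(t,t+1)$. In each execution, the map from the initial position of $z$ to its position just before time $N-1$ is therefore a bijection from $(0,1)$ to $(N-1,N)$. Choose the initial positions so that $z$ arrives at $N-\frac12$ in both executions.

At time $N-1$, the oscillator that started at $1$ emits pulse $N-2$. Just afterwards, both executions have oscillators at
\[
0,\quad 2,\quad 4,5,\ldots,N-1,\quad g(N-\tfrac12).
\]
The remaining oscillator is at $3$ in A and at $1$ in B.

\emph{The second round.} The $N-3$ oscillators at positions $4$ and above emit the next $N-3$ pulses, because the order is preserved. They do so at the same times in both executions. Hence the oscillator that was at $2$ has the same position $x$ in A and B just after pulse $2N-5$.

In the sorted list, this oscillator has index $N-2$ in A and $N-1$ in B. Its offsets are $x-(N-2)$ and $x-(N-1)$, and one of these has absolute value at least $1/2$. Since $y_0=0$, one of the two executions has $S_{2N-5}\ge1/2$.

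\emph{Later pulses.} We show that $S_{n+1}\ge qS_n$ in every execution. Put $d_k=y_k-y_{N-1}$. The next pulse comes after time $1-y_{N-1}$, so the new offsets are $y'_0=0=d_{N-1}$ and
\[
y'_{k+1}=g(k+1+d_k)-(k+1),\qquad0\le k\le N-2 .
\]
By (A1) and (A2), $y'_{k+1}$ has the sign of $d_k$ and absolute value at least $q|d_k|$. Because $\max_k d_k\ge0\ge\min_k d_k$, it follows that
\[
\max_k y'_k\ge q\max_k d_k,\qquad \min_k y'_k\le q\min_k d_k .
\]
Thus $S_{n+1}\ge qS_n$. The theorem now follows from (\ref{eq:P}). \hfill$\blacksquare$

\subsection{Functions that act near the firing point are slow}

\begin{theorem}\label{th:local}
Let $F$ be admissible with strength $l$, and let $1\le K\le N/2$ be an integer. Suppose that $f\ge0$ on $(0,K)$ and $f=0$ on $[K,N-K]$. For identical frequencies, there are distinct initial phases such that $P_{(r-1)N+1}\ge q$ for every integer $r$ with
\[
1\le r\le\frac{q^2N}{48K}.
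\]
\end{theorem}

The function in \cite{gw} has $K=1$, as does any admissible function that also delays oscillators in the last slot. At fixed $l$, these functions need order $N$ rounds to bring $P$ below a constant.

{\it Proof}: Put $m=\lfloor N/2\rfloor\ge N/3$ and $\beta=1-q/2$. Number the oscillators in firing order, with initial positions $\xi_1>\cdots>\xi_N=0$. Take $\xi_i-\xi_{i+1}=\beta$ for $1\le i\le m$, and make the other $N-m$ arcs equal. Each of those has length at least $1$.

Let $t_n$ be the time of pulse $n$. Set $t_{i-N}=-\xi_i$ for $1\le i\le N$, as if the oscillators had run freely before time $0$. Every cycle crosses $[K,N-K]$ at unit speed without jumps, so
\begin{equation}\label{eq:low}
t_{n+N}\ge t_n+N-2K .
\end{equation}

For a bound in the other direction, put $W=2Kl/q$. Define $B_n=t_n$ for $1-N\le n\le0$, and $B_{n+N}=B_n+N+W$. Then $B_{n+1}-B_n\ge\beta$ for all $n$. We prove by induction that $t_n\le B_n$.

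Assume this for all indices below $n+N$. Let $s$ be the time at which the oscillator whose cycle runs from $t_n$ to $t_{n+N}$ reaches $N-K$. It is not delayed before then, so $s\le t_n+N-K$. Hence
\[
D:=B_{n+N}-s\ \ge\ W+K=K(1+l)/q .
\]
Any pulse $j$ that it hears from time $s$ until it fires satisfies
\[
s\le t_j\le B_j\le B_{n+N}-\beta(n+N-j).
\]
There are at most $D/\beta$ such pulses. By (\ref{eq:size}), each delays it by at most $l$. Since $1-l/\beta=q/(1+l)$,
\[
t_{n+N}\le s+K+\frac{lD}{\beta}=B_{n+N}+K-\frac{qD}{1+l}\le B_{n+N}.
\]
This completes the induction.

Take $n=(r-1)N+1$. The bound just proved and (\ref{eq:low}) give
\[
t_{n+m}-t_n\le\beta m+r(W+2K)=\beta m+2Kr/q .
\]
Let $x$ be the position of oscillator $m+1$ just after pulse $n$. It needs time at least $N-x-2K$ to fire. Therefore
\[
N-x\le m-\frac{qm}{2}+\frac{4Kr}{q}\le m-\frac{qm}{4},
\]
where we used $r\le q^2m/(16K)$. This oscillator has index $N-m$ in the sorted list, so its offset is at least $qm/4$. By (\ref{eq:P}), $P_n\ge hqm/2\ge\pi q/3>q$. \hfill$\blacksquare$

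Theorem \ref{th:local} weakens as $l\to1$. The next obstruction holds for every strength.

\subsection{Frequency tolerance requires many teeth}

Let $I_k=(k-\frac12,k+\frac12)$ for $1\le k\le N-1$.

\begin{theorem}\label{th:teeth}
Let $F$ be any bounded function satisfying (A1). Suppose that two of the oscillators have the constant frequencies $\omega$ and $\rho\omega$, with $\rho>1$. Suppose also that the network eventually fires in a fixed cyclic order, with each oscillator hearing the $k$th pulse after its own at a position in $I_k$. Then
\[
\sum_{k=1}^{N-1}\Big(\sup_{I_k}f-\inf_{I_k}f\Big)\ \ge\ \Big(1-\frac1\rho\Big)N .
\]
\end{theorem}

{\it Proof}: Put $U=\sum_k\sup_{I_k}f$ and $V=\sum_k\inf_{I_k}f$. By (A1), $V\le0\le U$. Eventually, every cycle of the slow oscillator lasts at least $N-U$, and every cycle of the fast one lasts at most $(N-V)/\rho$. The two fire alternately forever, so $N-U\le(N-V)/\rho$. Hence $(\rho-1)N\le\rho U-V\le\rho(U-V)$. \hfill$\blacksquare$

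An admissible function has $|f|<1$, so in this situation it must be nonzero on at least $(1-1/\rho)N/2$ of the intervals $I_k$. For the function in \cite{gw}, Theorem \ref{th:teeth} forces $1-1/\rho\le l/(2N)$.

\begin{remark}\label{rem:weak}
Some lower limit on $l$ is needed for a two-round bound. Start all oscillators within one slot, so that one arc is longer than $N-1$. While this arc has length at least $1$, its rear endpoint cannot hear a pulse in $(N-1,N)$, and its front endpoint cannot hear one in $(0,1)$. By (\ref{eq:size}), each pulse then shortens the arc by at most $2l$. Every admissible function thus needs at least $(N-3)/(2l)$ pulses to reach $P\le h$. For $l<1/4$ and large $N$, this exceeds $2N$.
\end{remark}

\begin{remark}
Knowledge of $N$ is also needed. If $F$ leaves the desynchronized state of $M$ oscillators at rest, then $N$ oscillators at consecutive points of that state, with $2\le N<M$, never jump and never spread out. So no single function achieves phase desynchronization from all distinct initial phases, with the final state at rest, for two different network sizes.
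\end{remark}

\section{Dealing with oscillators with identical phases}

Oscillators with equal phases and frequencies cannot be separated by a deterministic rule. Following \cite{gw}, assume that a firing oscillator can detect a simultaneous firing, and let it respond with a random reset. We restrict the range of this reset: such an oscillator restarts from an independent uniform position in $[0,l)$. An oscillator that fires alone still restarts from $0$. Simultaneous firings are heard, and counted, as one pulse.

\begin{theorem}
Let $F$ be given by (\ref{eq:par}) and (\ref{eq:prf}), and use this reset rule. For identical frequencies and arbitrary initial phases, with probability one,
\[
P_n\le h\,q^{\,n-3N}\qquad\text{for all }n\ge3N .
\]
\end{theorem}

{\it Proof}: At each pulse, the listeners keep their order and, by (\ref{eq:g}), land at positions of at least $l$. The emitters land below $l$, almost surely at distinct positions. Thus no new tie is created, and a tied group is separated when it fires. Emitters are also placed behind all listeners, so no oscillator fires twice before every oscillator has fired once. After pulse $N$, all phases are therefore distinct. Apply Theorem \ref{th:main} from that state. \hfill$\blacksquare$

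\begin{remark}
Oscillators waiting on the last tooth can come exponentially close to one another. Theorem \ref{th:drift} allows this to be avoided by dithering. Let $\rho>1$, and let each oscillator draw its speed independently and uniformly from $[1,\rho]$, initially and after every pulse. Ties then have probability zero.

After a pulse, each oscillator is at least $l$ from firing, so its projected firing time has density at most $C=\rho^2/(l(\rho-1))$. Conditioning on all oscillators but one and summing over that one shows that the two earliest projected times are within $w$ of each other with probability at most $CNw$. Such a near tie occurs among pulses $2,\ldots,2N$ with probability at most $2CN^2w$.
\end{remark}

\section{A worked example}

Take $N=5$, $l=0.8$ and $a=b=0.4$, with identical frequencies and initial positions $4.5$, $4.6$, $4.7$, $4.8$ and $4.9$. Table \ref{tab} lists the sorted positions after each pulse, calculated directly from (\ref{eq:g}). The emitter, at $x_0=0$, is omitted.

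\begin{table}[h]
\centering
\caption{Positions and spacing error, rounded to three decimals.}
\label{tab}
\begin{tabular}{c|cccc|c}
$n$ & $x_1$ & $x_2$ & $x_3$ & $x_4$ & $P_n/h$\\ \hline
1 & 4.120 & 4.140 & 4.160 & 4.180 & 6.240\\
2 & 0.964 & 4.188 & 4.192 & 4.196 & 4.448\\
3 & 0.961 & 1.954 & 4.198 & 4.199 & 2.490\\
4 & 0.960 & 1.952 & 2.951 & 4.200 & 0.498\\
5 & 0.960 & 1.952 & 2.950 & 3.950 & 0.100\\
6 & 1.010 & 2.002 & 3.000 & 4.000 & 0.020\\
7 & 1.000 & 2.002 & 3.000 & 4.000 & 0.004
\end{tabular}
\end{table}

The last tooth releases the cluster at intervals of about $0.8$ slots. The other teeth nevertheless move each released oscillator by almost exactly one slot per pulse. From pulse $4$ on, the error falls by the factor $q=0.2$ at each pulse.

\section{Conclusions}

For all-to-all networks of known size $N\ge5$ with identical frequencies, instantaneous pulses and strength $(\sqrt5-1)/2<l<1$, the best worst-case speed of an admissible phase response function is determined to within five pulses. It is two rounds, followed by contraction of the error by $1-l$ per pulse. The function that attains this speed also tolerates a frequency ratio independent of $N$, as long as pulses do not coincide.

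Weak coupling remains open. Remark \ref{rem:weak} excludes a two-round bound for $l<1/4$. We do not know whether it holds for $1/4\le l\le(\sqrt5-1)/2$, or whether every $l>0$ permits a number of rounds independent of $N$. Propagation delays and multi-hop networks are not covered by our analysis.

\end{document}
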